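\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\emb}{\mathsf{emb}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\sens}{\mathsf{sens}}
\newcommand{\yield}{\mathsf{yield}}
\newcommand{\Clique}{\mathsf{Clique}}

\title{The Limits of Monotone and Bounded-Depth Clique Reductions\\ for Boolean Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding a $k$-clique into a Boolean Conjunctive Query gives a conditional lower bound whose exponent is the \emph{clique embedding power} of the query. This exponent can be smaller than the submodular width, and it is natural to hope that a better reduction from $k$-clique closes the gap. We prove that in general no \emph{monotone} reduction does. Monotone reductions include the semiring-oblivious ones, and may be randomized and make any number of nested calls. For every query, we characterize the best exponent that they can establish as an extremal quantity of a single call. This exponent is exactly $17/9$ for the boat query, $7/4$ for the hyper-boat query and $9/4$ for the octahedron, so clique embeddings are optimal among monotone reductions for these three open cases. For a query with $m$ atoms the exponent is at most $\sqrt m$, and for connected queries of bounded arity and degree it is within a factor $O(\log^3 m)$ of the clique embedding power. Finally, we extend the square-root barrier to constant-depth reductions with negation: if a call of size $N$ to an $m$-atom query costs $N^{\lceil\sqrt m\rceil}$, then $k$-clique still costs $n^{\Omega(k)}$. All results are unconditional.
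\end{abstract}

\section{Introduction}

Two parameters of a hypergraph $\mH$ frame what we know about the combinatorial complexity of its Boolean Conjunctive Query (BCQ). The first is the submodular width $\subw(\mH)$ of Marx~\cite{Marx13}: the $\mathsf{PANDA}$ algorithm~\cite{PANDA} evaluates the query on an input of size $N$ in time $\tilde O(N^{\subw(\mH)})$. The second is the clique embedding power $\emb(\mH)$ of Fan, Koutris and Zhao~\cite{FKZ23}: a combinatorial algorithm with a smaller exponent would find $k$-cliques combinatorially in time $O(n^{k-\epsilon})$, for some $k$.

The two parameters agree on cycles, on chordal hypergraphs~\cite{FKZ23}, and on all graphs of submodular width below two~\cite{BG25}. They do not agree everywhere. Fan, Koutris and Zhao found a gap for the \emph{boat} and \emph{hyper-boat} queries, and asked whether the algorithm or the lower bound is at fault. Bringmann and Gorbachev~\cite{BG26} showed that the boat and the \emph{octahedron} are smallest graphs with a gap, by edges and by vertices respectively, and that the gap can be quadratic.

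These facts rule out better embeddings, but they do not rule out better reductions. An embedding makes a single call to the query, and each variable of that call stores verbatim copies of some clique vertices. A general reduction may store encoded values, split tables by degree, make many calls, and feed the answers of some calls into others. How much more can it prove? The question has recently gained weight. Marx's almost linear lower bound on the exponent of sparse queries~\cite{Marx10} assumes the Exponential Time Hypothesis, whose refutation has been announced (see~\cite{LV26}). The hardness of $k$-clique is a natural replacement, but embeddings derive from it an exponent of only $O(\sqrt m)$ for a query with $m$ atoms.

We answer the question for monotone reductions. We model a reduction as a circuit for $k$-clique that has, besides $\wedge$ and $\vee$, gates that evaluate the query. A gate on $N$ tuples costs $N^c$, as it would if the query had an algorithm with exponent $c$. The \emph{clique reduction power} $\red(\mH)$ is the least $c$ at which such gates give no polynomial saving over $n^k$, for any $k$. Thus it is the best exponent that a monotone reduction from $k$-clique can establish. Our main insight is that the whole circuit can be charged to individual calls, and that a single call can be analyzed with entropy inequalities.

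\paragraph*{Our Contributions} The paper contains the following results.
\begin{itemize}
\item We characterize $\red(\mH)$ for every hypergraph (Sections~\ref{sec:red} and~\ref{sec:lower}). It is the exponent of the largest number of cliques that one call can test without ever giving a false positive. In particular, nesting the calls does not improve it.
\item We bound $\red(\mH)$ by an optimization problem over polymatroids (Section~\ref{sec:profiles}). It follows that $\red(\mH)\le\sqrt m$ for a hypergraph with $m$ hyperedges, whereas $\subw(\mH)$ can be $\Omega(m)$.
\item We prove that $\red=\emb<\subw$ for the boat, the hyper-boat and the octahedron (Section~\ref{sec:tight}). Hence no monotone reduction from $k$-clique narrows any of these gaps. For all connected hypergraphs of bounded arity and degree, we prove that $\red$ and $\emb$ differ by a factor $O(\log^3 m)$.
\item Finally, we allow negation, at constant depth (Section~\ref{sec:negation}). Even if every $m$-atom query has exponent $\lceil\sqrt m\rceil$, such a reduction cannot solve $k$-clique at cost $n^{o(k)}$.
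\end{itemize}
These results concern reductions. We give no faster algorithm for the boat, and we do not rule out reductions that use subtraction, or negation at unbounded depth.

\section{Background}

We first fix the notation for queries, widths and embeddings.

\paragraph*{Queries}
Let $\mH=(V,E)$ be a hypergraph with $m$ non-empty hyperedges that cover $V$. An \emph{instance} $D$ has a finite table $D_e$ of tuples over $e$ for each $e\in E$. Its size is $|D|=\sum_e|D_e|$. A \emph{solution} is a valuation $x$ of $V$ whose restriction $x_e$ lies in $D_e$ for every $e$. The BCQ asks whether a solution exists. If the tuples have weights in a commutative semiring, the sum-product problem asks for the sum, over all solutions, of the product of their weights. We treat $\mH$ and $k$ as constants.

\paragraph*{Polymatroids}
A \emph{polymatroid} is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $XY$ for $X\cup Y$, and $h(X\mid Y)=h(XY)-h(Y)$. The \emph{closure} $\cl(X)$ is the set of elements $i$ with $h(i\mid X)=0$. It satisfies $h(\cl(X))=h(X)$, so submodularity gives
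\begin{equation}\label{eq:sub}
h(XY)\le h(X)+h(Y)-h(W)\qquad\text{whenever }W\subseteq\cl(X)\cap\cl(Y).
\end{equation}
Order a set $Z$, and let $w_i=h(i\mid\{j\in Z:j<i\})$ for $i\in Z$. By the chain rule,
\begin{equation}\label{eq:weights}
\sum_{i\in Z}w_i=h(Z),\qquad \sum_{i\in Z\cap\cl(X)}w_i\le h(X)\quad\text{for every }X.
\end{equation}
This implies \emph{Shearer's inequality}~\cite{CGFS86}: if every element of $Z$ lies in at least $s$ of the sets $\cl(X_1),\dots,\cl(X_r)$, then $s\cdot h(Z)\le\sum_j h(X_j)$.

\paragraph*{Widths and Embeddings}
A \emph{tree decomposition} of $\mH$ is a tree of subsets of $V$, called bags, such that each hyperedge lies in a bag and the bags containing any one vertex form a subtree. The \emph{submodular width} is the supremum, over polymatroids $h$ on $V$ with $h(e)\le1$ for all $e\in E$, of the minimum over tree decompositions of the largest value of $h$ on a bag.

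A \emph{clique embedding} is a list of $k\ge 3$ non-empty connected subsets of $V$ such that any two of them meet a common hyperedge. Its \emph{weak edge depth} $\lambda$ is the largest number of sets in the list that meet one hyperedge. The \emph{clique embedding power} $\emb(\mH)$ is the supremum of $k/\lambda$ over all clique embeddings~\cite{FKZ23}.

\paragraph*{Cliques}
Input graphs are $k$-partite, and the vertex $(i,a)$ belongs to part $i\in[k]$. The function $\Clique_{k,n}$ takes the edges of a graph on $[k]\times[n]$ and tells whether it has a $k$-clique. We identify a tuple $\alpha\in\mathbb N^k$ with the vertex set $\{(i,\alpha_i):i\in[k]\}$. The graph $K_\alpha$ has all edges inside $\alpha$ and no others.

\section{The Clique Reduction Power}\label{sec:red}

In this section, we define our model of reductions and state the characterization of their power.

\subsection{Monotone Reductions}

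\begin{definition}[Query Gate]
An \emph{$\mH$-gate} is specified by an instance $D$ and has one input wire for each tuple of $D$. It outputs $1$ if some solution of $D$ has all its wires set to $1$. Its \emph{size} is $|D|$. An \emph{$\mH$-circuit} is a circuit of any depth, made of inputs, constants, binary $\wedge$ and $\vee$ gates, and $\mH$-gates. For $c\ge1$, its \emph{$c$-cost} charges $1$ for each binary gate and $N^c$ for each $\mH$-gate of size $N$.
\end{definition}

A \emph{monotone reduction} is a family of $\mH$-circuits that compute $\Clique_{k,n}$. The time needed to construct the circuits is free. A \emph{randomized} reduction is a distribution over circuits that errs with probability at most $1/3$ on each input, and its cost is the largest cost of one of these circuits.

The model includes every \emph{semiring-oblivious} reduction. By this we mean a reduction that is correct over all commutative semirings and touches weights only through sums, products and calls to the sum-product problem for $\mH$. It may compute anything from the lists of tuples. To obtain the circuit, run the reduction on the complete $k$-partite graph with a separate indeterminate on each edge. The operations performed compute the clique polynomial, and over the Boolean semiring they compute $\Clique_{k,n}$. Circuits that are correct only over the counting or the tropical semiring are also included, since mapping every element other than the additive identity to $1$ is a homomorphism to the Boolean semiring.

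\begin{definition}[Clique Reduction Power]
The \emph{clique reduction power} $\red(\mH)$ is the infimum of all $c\ge1$ such that, for every $k\ge3$, every $\mH$-circuit for $\Clique_{k,n}$ has $c$-cost at least $n^{k-o(1)}$.
\end{definition}

\begin{proposition}\label{prop:emb}
For any hypergraph $\mH$, $\emb(\mH)\le\red(\mH)$.
\end{proposition}

\begin{proof}
Given an embedding of $k$ sets with weak edge depth $\lambda$, the reduction of~\cite{FKZ23} is one $\mH$-gate of size $O(n^\lambda)$, each of whose wires is a conjunction of $O(1)$ edges. Its $c$-cost is $O(n^{c\lambda})$, which is polynomially smaller than $n^k$ when $c<k/\lambda$.
\end{proof}

\subsection{Clique Gadgets}

A \emph{labelled instance} is an instance $D$ together with a set $S_e\subseteq[k]$ for each hyperedge $e$ and a \emph{label} for each tuple of $D_e$. The label is a set of vertices, one from each part in $S_e$. For a solution $x$, let $\Gamma(x)$ be the union of the complete graphs on the labels of the tuples $x_e$. Different labels may choose different vertices from the same part. We say that $D$ \emph{supports} $\alpha\in\mathbb N^k$ if some solution has all its labels contained in $\alpha$.

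\begin{definition}[Gadget]
A \emph{gadget} is a labelled instance in which $\Gamma(x)$ contains a $k$-clique for every solution $x$. We write $\yield_k(N)$ for the largest number of tuples $\alpha$ supported by a gadget for $\mH$ of size at most $N$.
\end{definition}

If a solution $x$ of a gadget has all its labels in $\alpha$, then $\Gamma(x)=K_\alpha$. So each solution accounts for at most one $\alpha$. Also $\yield_k(N)\ge\lfloor N/m\rfloor$: take all $S_e=[k]$, and put in every table the constant tuples $(j,\dots,j)$ for $j\le N/m$, labelled by $(j,\dots,j)$.

\begin{theorem}\label{thm:main}
For any hypergraph $\mH$,
\[
\red(\mH)=\sup_{k\ge3}\ \limsup_{N\to\infty}\frac{\log\yield_k(N)}{\log N}.
\]
Moreover, for $c=\red(\mH)$ and every $k\ge3$, every monotone reduction, even a randomized one, has $c$-cost at least $n^{k-o(1)}$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

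In this section, we prove Theorem~\ref{thm:main}. We follow the approximation method of Razborov~\cite{Razborov85} and Alon and Boppana~\cite{AB87}. The new step is to approximate an $\mH$-gate as a whole, losing only cliques that a few gadgets support. Here $m$ denotes $\max\{2,|E|\}$.

\subsection{Clique-Free Inputs}

We need a random graph without a $k$-clique in which every small clique-free graph appears with constant probability. We sample it from a template, whose construction adapts an idea of Hodkinson and Otto~\cite{HO03}. All homomorphisms below preserve parts.

\begin{lemma}\label{lem:template}
There is a finite $k$-partite graph $T$ without a $k$-clique that has the following property. Let $X$ be a $k$-partite graph without a $k$-clique and with at most $m$ vertices per part, and let $p$ be a possibly empty clique of $X$. Then every homomorphism from $p$ to $T$ extends to $X$.
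\end{lemma}

\begin{proof}
Each part of $T$ consists of all pairs $(u,\chi)$, where $u\in[m]$ is a \emph{name} and $\chi:[m]^k\to[k-1]$. Join $(u,\chi)$ in part $i$ to $(u',\chi')$ in part $j\ne i$ if $\chi(\omega)\ne\chi'(\omega)$ for every $\omega\in[m]^k$ with $\omega_i=u$ and $\omega_j=u'$. The names of a $k$-clique would form a tuple $\omega$ that receives $k$ distinct values in $[k-1]$. So $T$ has no $k$-clique.

Name the vertices of each part of $X$ injectively, keeping the names prescribed on $p$. For $\omega\in[m]^k$, let $X_\omega$ contain from each part $i$ the vertex named $\omega_i$, if there is one. The vertices of $p\cap X_\omega$ have distinct prescribed colors $\chi(\omega)$. Either $|X_\omega|<k$, or $X_\omega$ contains a non-adjacent pair. Such a pair is not inside $p$ and can share a color. In both cases the prescribed colors extend to a proper coloring of $X_\omega$ with $k-1$ colors. For $v\in X_\omega\setminus p$, let $\chi_v(\omega)$ be the color of $v$, and choose all values that remain undefined arbitrarily. Adjacent vertices of $X$ now get different colors at every $\omega$ that contains both their names, as required.
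\end{proof}

Map each vertex $(i,a)\in[k]\times[n]$ independently to a uniform vertex in part $i$ of $T$. Let $G$ be the graph that joins two vertices when their images are adjacent. Then $G$ has no $k$-clique. Put $\delta=|V(T)|^{-mk}$. If $X$ and $p$ are as in Lemma~\ref{lem:template}, with vertices in $[k]\times[n]$, then
\begin{equation}\label{eq:delta}
\Pr[X\subseteq G\mid\text{the images of }p]\ge\delta\qquad\text{whenever these images make $p$ a clique of $G$.}
\end{equation}

\subsection{Approximating a Query Gate}

A \emph{term} is a set of fewer than $k$ vertices of $[k]\times[n]$, from distinct parts. Let $L=\lceil 2k\delta^{-1}\ln n\rceil$ and $R=(Lmk)^{k+1}$. Both are polylogarithmic in $n$.

\begin{lemma}\label{lem:split}
Let $D$ be a labelled instance of a hypergraph with at most $m$ hyperedges, with labels in $[k]\times[n]$. There are at most $R$ terms, and at most $R$ gadgets whose tables are subsets of those of $D$, such that:
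\begin{enumerate}
\item every $\alpha\in[n]^k$ supported by $D$ contains one of the terms or is supported by one of the gadgets;
\item for each of the terms $p$, the probability that $p$ is a clique of $G$ while no solution $x$ of $D$ has $\Gamma(x)\subseteq G$ is at most $n^{-2k}$;
\item if $\bigcup_eS_e\ne[k]$, then the gadgets have no solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be a set of vertices from distinct parts. Obtain $D^p$ from $D$ by deleting every tuple whose label has a different vertex than $p$ in some part that both meet, and adding $p$ to all remaining labels. Call a solution $x$ of $D^p$ \emph{free} if its graph $\Gamma(x)$ in $D^p$ has no $k$-clique. We run the following procedure, starting with $p=\emptyset$.

Suppose first that $D^p$ has a sequence of $L$ free solutions, with repetitions allowed, whose graphs are pairwise vertex-disjoint outside $p$. Then $|p|<k$. We output the term $p$ and return.

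Otherwise, take a maximal such sequence, and let $U$ be the set of vertices outside $p$ in its graphs. Then $|U|<Lmk$, and the graph of every free solution meets $U$. Deleting from $D^p$ all tuples whose labels meet $U$ therefore leaves a gadget. We output this gadget and recurse on $p\cup\{v\}$ for every $v\in U$.

Each $v\in U$ lies in a part that $p$ does not meet. So the recursion has depth at most $k$ and makes at most $R$ calls.

(1) Let $x$ be a solution with all labels in $\alpha$, and consider a deepest call with $p\subseteq\alpha$. If it outputs a term, we are done. If not, then $\alpha$ avoids $U$, so $x$ survives in the gadget of this call.

(2) Condition on images of $p$ that make it a clique. By~\eqref{eq:delta}, each of the $L$ graphs lies in $G$ with probability at least $\delta$, and these events are independent. All fail with probability at most $(1-\delta)^L\le n^{-2k}$. It remains to note that the graph of a solution in $D^p$ contains its graph in $D$.

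(3) All labels that occur in the procedure stay within the parts $\bigcup_eS_e$. So every solution is free, and none survives in a gadget.
\end{proof}

\begin{theorem}\label{thm:circuit}
Suppose that an $\mH$-circuit accepts at least half of the graphs $K_\alpha$, $\alpha\in[n]^k$, and accepts $G$ with probability at most $\delta/2$. If it has $s$ gates in total, and its $\mH$-gates have sizes $N_1,\dots,N_r$, then
\[
s+\sum_{j=1}^r\yield_k(N_j)\ \ge\ n^k/(\log n)^{O(1)}.
\]
\end{theorem}

\begin{proof}
We may assume $s\le n^k$. We process the gates in topological order. Each gate $g$ receives a list of at most $M=2^kR$ terms. Along the way we \emph{discard} some tuples $\alpha$ and declare some \emph{failure events} for $G$, so that the following hold:
\begin{itemize}
\item[(a)] if $g(K_\alpha)=1$ and $\alpha$ has not been discarded, then $\alpha$ contains a term of $g$;
\item[(b)] if no failure event occurs and a term of $g$ is a clique of $G$, then $g(G)=1$.
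\end{itemize}
An input edge has one term, consisting of its endpoints. The constant $1$ has the empty term, and the constant $0$ has no term. We view a binary $\vee$ as a query gate with one table of two tuples, and a binary $\wedge$ as a query gate with two disjoint hyperedges of one tuple each.

Consider a gate $g$ with instance $D$. Choose an index $j_e\in[M]$ and a set $S_e\subsetneq[k]$ for every hyperedge $e$. Keep a tuple of $D_e$ if the $j_e$-th term of its wire exists and meets exactly the parts $S_e$, and label the tuple by this term. This gives at most $(2^kM)^m$ labelled instances. Apply Lemma~\ref{lem:split} to each. Discard every $\alpha$ supported by one of the gadgets, declare the events in item~2 to be failures, and collect all the terms in a list $\mathcal B$.

If $g(K_\alpha)=1$ and $\alpha$ was not discarded earlier, then by (a) one of the labelled instances supports $\alpha$. So $\mathcal B$ satisfies (a). If a term of $\mathcal B$ is a clique of $G$ and nothing fails, then all labels of some solution are cliques of $G$. By (b) its wires are all $1$, so $\mathcal B$ satisfies (b).

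To shorten $\mathcal B$, we form for each $S\subsetneq[k]$ a labelled instance with a single table. Its labels are the terms of $\mathcal B$ that meet exactly the parts $S$. Apply Lemma~\ref{lem:split} again, and again declare the events in item~2 to be failures. By item~3, nothing needs to be discarded. The resulting terms, of which there are at most $M$, satisfy (a) and (b) and form the list of $g$.

There are at most $n^k(\log n)^{O(1)}$ failure events, so their total probability is $o(1)$. If the output gate had a term, then by~\eqref{eq:delta} and (b) the circuit would accept $G$ with probability at least $\delta-o(1)$. Hence it has no term, and by (a) at least $n^k/2$ tuples were discarded. Each gate created $(\log n)^{O(1)}$ gadgets. A gadget supports at most two tuples if it comes from a binary gate, and at most $\yield_k(N)$ if it comes from an $\mH$-gate of size $N$.
\end{proof}

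\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\ge1$ be the right-hand side. Consider a possibly randomized monotone reduction. Taking the majority of a constant number of independent copies, which is a monotone operation, lowers the error to $\delta/10$. By averaging, some fixed circuit then satisfies the assumptions of Theorem~\ref{thm:circuit}. We may assume that all its gates have size at most $n^k$. For every $\eta>0$ and $N\le n^k$, we have $\yield_k(N)=O(N^{\gamma+\eta})=O(n^{k\eta}N^\gamma)$. So the $\gamma$-cost is at least $n^{k-o(1)}$, and $\red(\mH)\le\gamma$.

Conversely, let $1\le c<c'<\gamma$. For some $k$ and infinitely many $n$, a gadget of size at most $n$ supports at least $n^{c'}$ tuples. It uses at most $n$ vertices per part, so we may place its labels in $[k]\times[n]$. After a uniformly random permutation of each part, it supports any fixed $\alpha$ with probability at least $n^{c'-k}$. Thus $O(n^{k-c'}\log n)$ permuted copies together support all of $[n]^k$.

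Turn each copy into an $\mH$-gate, in which the wire of a tuple is the conjunction of the edges inside its label, and take the disjunction of these gates. The circuit accepts every graph with a $k$-clique. If it accepts, then the input contains some $\Gamma(x)$, and hence a $k$-clique. Its $c$-cost is $O(n^{k-c'+c}\log n)$, so $\red(\mH)\ge c$.
\end{proof}

\section{Bounding the Clique Reduction Power}\label{sec:profiles}

We now turn a gadget into a polymatroid. Informally, if two hyperedges must agree on a clique vertex, then the variables that separate them must determine that vertex.

\subsection{From Gadgets to Polymatroids}

A \emph{layout} of $\mH$ is a tree together with an assignment of each hyperedge to a node. A tree edge divides $E$ into two sides. Its \emph{boundary} is the set of vertices of $\mH$ that occur on both sides, and it \emph{splits} a set $J\subseteq E$ if $J$ meets both sides.

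\begin{definition}[Profile]
A \emph{profile} of $\mH$ is a polymatroid $h$ on $V\cup Z$, where $Z$ is a finite non-empty set disjoint from $V$, such that $h(e)\le1$ for all $e\in E$ and the following holds. For every layout there are non-empty sets $J_i\subseteq E$, $i\in Z$, such that:
\begin{enumerate}
\item the sets $J_i$ pairwise intersect;
\item $i\in\cl(e)$ for every $e\in J_i$;
\item $i\in\cl(B)$ for the boundary $B$ of every tree edge that splits $J_i$.
\end{enumerate}
The \emph{value} of the profile is $h(Z)$.
\end{definition}

Note that the sets $J_i$ may depend on the layout.

\begin{lemma}\label{lem:profile}
For any hypergraph $\mH$, $\red(\mH)$ is at most the supremum of the values of its profiles.
\end{lemma}

\begin{proof}
Take a gadget of size at most $N$ that supports $Y\ge1$ tuples. By Theorem~\ref{thm:main}, it suffices to construct a profile of value $(\log Y-O(1))/\log N$. For each supported tuple pick one solution that supports it. Let $C$ be the set of these solutions, and write $\alpha(x)$ for the tuple of $x\in C$.

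Say that $B\subseteq V$ \emph{determines} $i\in[k]$ on $C$ if $\alpha_i(x)$ is a function of $x_B$ for $x\in C$. Let $q=km^2$. Suppose that some $B$ does not determine some $i$ on $C$, but does so on a subset of size at least $|C|/q$. Then we replace $C$ by that subset and repeat. Determination is inherited by subsets, so this stops after at most $k2^{|V|}$ steps, with $|C|=\Omega(Y)$. Now let $x$ be uniform on $C$. By construction,
\begin{itemize}
\item[$(*)$] if $B$ does not determine $i$, then every function of $x_B$ equals $\alpha_i(x)$ with probability less than $1/q$.
\end{itemize}
Let $Z$ be a copy of $[k]$. Let $h$ be the entropy function of the random variables $x_v$, $v\in V$, and $\alpha_i(x)$, $i\in Z$, divided by $\log N$. Then $h(e)\le1$ and $h(Z)=\log|C|/\log N$.

Fix a layout. We draw a solution $x^t\in C$ for every node $t$. At an arbitrary root it is uniform. At a child it is uniform among the members of $C$ that agree with the solution of the parent on the boundary of the connecting edge. Each $x^t$ is uniform on $C$, and the joint distribution does not depend on the root. Given the common value on the boundary of a tree edge, the solutions on its two sides are independent.

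Let $t,t'$ be two nodes, and suppose that the boundary of some edge between them does not determine $i$. Take the edge of this kind that is closest to $t$. Let $B$ be its boundary and $t_0$ its endpoint on the side of $t$. Then $\alpha_i(x^t)=\alpha_i(x^{t_0})$, and $x^{t_0}$ is independent of $x^{t'}$ given $x^{t_0}_B$. By $(*)$, the equality $\alpha_i(x^t)=\alpha_i(x^{t'})$ has probability less than $1/q$. At most $m$ nodes carry hyperedges. By the union bound, we can fix an outcome in which no such equality holds between two of these nodes.

For a hyperedge $e$ assigned to node $t$, select the tuple $x^t_e$. A vertex shared by two hyperedges lies in every boundary between them, so the selected tuples form a solution $x^*$. By the definition of a gadget, $\Gamma(x^*)$ contains a $k$-clique $\alpha^*$. Let $J_i$ be the set of hyperedges whose selected label contains $(i,\alpha^*_i)$.

Every edge of the clique comes from some label, which gives item~1. If $e\in J_i$, then $i\in S_e$, so $e$ determines $i$; this is item~2. Finally, if $J_i$ has members at nodes $t$ and $t'$, then $\alpha_i(x^t)=\alpha_i^*=\alpha_i(x^{t'})$. So every boundary between $t$ and $t'$ determines $i$, which gives item~3.
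\end{proof}

\subsection{The Square-Root Barrier}

The next lemma carries over to profiles the Helly argument that~\cite{FKZ23} use for embeddings.

\begin{lemma}\label{lem:bag}
For every profile and every tree decomposition of $\mH$, some bag $X$ satisfies $Z\subseteq\cl(X)$.
\end{lemma}

\begin{proof}
Assign each hyperedge to a bag that contains it, and take the sets $J_i$ for this layout. The smallest subtrees that contain them pairwise intersect, so they share a node, with bag $X$. For each $i$, either a member of $J_i$ is assigned to this node, or an incident tree edge splits $J_i$. That hyperedge, or the boundary of that tree edge, is a subset of $X$. Hence $i\in\cl(X)$.
\end{proof}

\begin{theorem}\label{thm:sqrt}
For any hypergraph $\mH$ with $m$ hyperedges, $\red(\mH)\le\min\{\subw(\mH),\sqrt m\}$.
\end{theorem}

\begin{proof}
Take a profile. Lemma~\ref{lem:bag} gives $h(Z)\le\subw(\mH)$. Now take the sets $J_i$ for any layout, and let $s$ be their smallest size. A set of size $s$ meets all the others, so $Z$ lies in the closure of a union of $s$ hyperedges, and $h(Z)\le s$. Shearer's inequality gives $h(Z)\le m/s$. Thus $h(Z)\le\sqrt m$, and we apply Lemma~\ref{lem:profile}.
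\end{proof}

The bound $\sqrt m$ is tight up to a constant, since the complete graph on $r\ge3$ vertices has $\emb= r/2$~\cite{FKZ23}. On the other hand, a cubic expander has treewidth $\Omega(m)$, and the polymatroid $h(X)=|X|/2$ shows that its submodular width is $\Omega(m)$.

\section{Examples of Tightness}\label{sec:tight}

In this section, we show that clique embeddings are optimal among monotone reductions for the three queries in Table~\ref{tab:summary}, and nearly optimal for connected queries of bounded arity and degree. The values of $\emb$ in the table were found by mixed integer programming~\cite{FKZ23,BG26}. Our proofs do not rely on these computations.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|l|l|}
\hline
 & $\emb$ & $\red$ & $\subw$\\ \hline
Boat $Q_b$ & $17/9$ & $17/9$ \quad[Theorem~\ref{thm:boat}] & $2$ \quad\cite{FKZ23}\\ \hline
Hyper-boat $Q_{hb}$ & $7/4$ & $7/4$ \quad[Theorem~\ref{thm:boat}] & $2$ \quad\cite{FKZ23}\\ \hline
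Octahedron $K_{2,2,2}$ & $9/4$ & $9/4$ \quad[Theorem~\ref{thm:oct}] & $5/2$ \quad\cite{BG26}\\ \hline
\end{tabular}
\caption{Three gaps that no monotone reduction from $k$-clique can narrow}
\label{tab:summary}
\end{table}

\subsection{The Boat Queries}

The boat $Q_b$ is the graph formed by the three paths $s,y_r,z_r,t$, for $r=1,2,3$. The hyper-boat $Q_{hb}$ has the hyperedges $\{y_1,y_2,y_3\}$, $\{z_1,z_2,z_3\}$ and $\{y_r,z_r\}$ for $r=1,2,3$. We treat them together by means of five \emph{blocks}:
\[
T_s=\{s,y_1,y_2,y_3\},\qquad T_t=\{t,z_1,z_2,z_3\},\qquad T_r=\{y_r,z_r\}\quad(r=1,2,3).
\]
For $Q_{hb}$ we omit the vertices $s$ and $t$ from the first two blocks. Every hyperedge lies in a block.

\begin{lemma}\label{lem:boat}
Let $h$ be a profile of $Q_b$ or $Q_{hb}$ with value $K$. Let $\beta\ge0$ be such that $h(T_s),h(T_t)\le1+2\beta$ and $h(T_s\setminus\{y_r\}),h(T_t\setminus\{z_r\})\le1+\beta$ for $r=1,2,3$. Then
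\[
K\le\max\Big\{\frac{5+6\beta}{3},\ \frac{7+5\beta}{4}\Big\}.
\]
\end{lemma}

\begin{proof}
The \emph{type} of $i\in Z$ is the set of all $b\in\{s,t,1,2,3\}$ with $i\in\cl(T_b)$. Any two types intersect. We write $Z_{st}$ for the set of elements whose type contains $s$ and $t$, and similarly $Z_{12}$, $Z_{123}$, and so on.

If $Z$ lies in the closure of one block, then $K\le1+2\beta$. Assume that it does not. Then every type has at least two members. Lemma~\ref{lem:bag}, applied to the path of bags $T_s$, $T_1T_2T_3$, $T_t$, gives $K\le h(T_1T_2T_3)$. Since $T_sT_t=V$, inequality~\eqref{eq:sub} gives
\begin{equation}\label{eq:st}
K\le2+4\beta-h(Z_{st}).
\end{equation}
All subtracted terms below come from~\eqref{eq:sub} in the same way. In each case we assume that the earlier cases do not apply.

\smallskip\noindent\emph{Case 1: every type contains $\{s,t\}$ or two of $1,2,3$.} Let $W=Z_{12}Z_{13}Z_{23}$. Then $K\le h(Z_{st})+h(W)$, and
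\[
K\le h(T_1T_2T_3)\le3-h(Z_{12})-h(Z_{13}Z_{23})\le3-h(W).
\]
Adding both inequalities to~\eqref{eq:st} gives $3K\le5+4\beta$.

\smallskip
Otherwise some type consists of one of $s,t$ and one of $1,2,3$. By symmetry it is $\{s,1\}$.\smallskip\noindent\emph{Case 2: every type meets $\{1,t\}$.} Then every type contains $1$ or $\{s,t\}$, so $K\le1+h(Z_{st})$. With~\eqref{eq:st} we get $K\le3/2+2\beta$.

\smallskip\noindent\emph{Case 3: both $\{s,2\}$ and $\{s,3\}$ are types.} Then every type contains $s$ or $\{1,2,3\}$, so $K\le1+2\beta+h(Z_{123})$. Also $K\le h(T_1T_2T_3)\le3-2h(Z_{123})$. Hence $3K\le5+4\beta$.

\smallskip\noindent\emph{Case 4: exactly one of them is a type, say $\{s,2\}$.} Then every type contains $s$ or $\{1,2\}$, so $K\le1+2\beta+h(Z_{12})$. A type that avoids $1$ and $2$ contains $s$ and is not $\{s,3\}$, so it contains $t$. Therefore $K\le h(T_1T_2)+h(Z_{st})\le2-h(Z_{12})+h(Z_{st})$. With~\eqref{eq:st} we get $3K\le5+6\beta$.

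\smallskip
From now on, none of $\{1,t\}$, $\{s,2\}$, $\{s,3\}$ is a type. Consequently every type contains $1$, $\{s,t\}$ or $\{2,3\}$. Moreover, a type without $s$ contains $1$ and meets $\{2,3\}$.

\smallskip\noindent\emph{Case 5: every type meets $\{2,3\}$.} Then $K\le h(T_2T_3)\le2-h(Z_{23})$, and also $K\le1+h(Z_{st})+h(Z_{23})$. With~\eqref{eq:st} we get $3K\le5+4\beta$.

\smallskip\noindent\emph{Case 6: none of the above.} Let $A$ be the set of elements whose type does not contain $s$. We have $A\subseteq\cl(T_1)\cap\cl(T_2T_3)$, and we claim that also $A\subseteq\cl(y_1z_2z_3)$.

Take the layout with two nodes in which the first node has the hyperedges inside $T_1$ or $T_t$, and the second has the rest. Its boundary is $\{y_1,z_2,z_3\}$. If $i\in A$ is outside the closure of this boundary, then $J_i$ lies on one side. If that is the first side, then every type meets $\{1,t\}$, which is Case~2. If it is the second, then $J_i\subseteq\{T_2,T_3\}$, because $i\notin\cl(T_s)$. Then every type meets $\{2,3\}$, which is Case~5. This proves the claim.

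Let $d=h(A\mid y_1)\le h(A)$ and $W=T_t\setminus\{z_1\}$. The set $y_1A$ lies in the closures of both $T_1$ and $y_1W$, so
\[
h(T_1W)\le h(T_1)+h(y_1W)-h(y_1A)\le h(T_1)+h(W)-d\le2+\beta-d.
\]
Since $T_t\subseteq T_1W$, every element of $Z$ lies in $\cl(T_1W)$ or in $Z_{23}$. We obtain
\begin{align*}
K&\le h(T_1W)+h(Z_{23})\le2+\beta-d+h(Z_{23}),\\
K&\le h(T_1T_2T_3)\le3-h(Z_{23})-d,\\
K&\le h(T_s)+h(A\mid T_s)\le1+2\beta+d.
\end{align*}
The sum of the first two inequalities and twice the third is $4K\le7+5\beta$.
\end{proof}

\begin{theorem}\label{thm:boat}
We have $\red(Q_{hb})=\emb(Q_{hb})=7/4$ and $\red(Q_b)=\emb(Q_b)=17/9$.
\end{theorem}

\begin{proof}
For $Q_{hb}$, Lemma~\ref{lem:boat} with $\beta=0$ bounds the value of every profile by $7/4$.

For $Q_b$, take a profile of value $K$. Deleting $s$ leaves a tree, so there is a tree decomposition whose bags consist of $s$ and one edge. Lemma~\ref{lem:bag} gives $K\le h(s)+1\le2$. Thus $h(y_r\mid s)\le1-h(s)\le2-K$, and symmetrically $h(z_r\mid t)\le2-K$. Since $h(sy_r),h(tz_r)\le1$, Lemma~\ref{lem:boat} applies with $\beta=2-K$. It gives $3K\le17-6K$ or $4K\le17-5K$. Either way, $K\le17/9$.

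By Lemma~\ref{lem:profile} and Proposition~\ref{prop:emb}, it remains to give matching embeddings. For $Q_{hb}$, the following seven sets, taken from~\cite{FKZ23}, have weak edge depth $4$:
\[
\{y_1,y_3\},\quad2\times\{y_1,y_2\},\quad\{y_3,z_3\},\quad2\times\{z_2,z_3\},\quad\{z_1\}.
\]
For $Q_b$, the following seventeen sets have weak edge depth $9$:
\begin{gather*}
2\times\{s,y_1\},\quad4\times\{s,y_2,y_3\},\quad3\times\{t,z_1,z_2\},\quad3\times\{t,z_1,z_3\},\quad\{y_1,z_1\},\\
\{s,y_r,z_r\}\ \text{ and }\ \{y_r,z_r,t\}\ \text{ for }r=2,3.
\end{gather*}
In each list the sets are connected, and any two meet a common hyperedge.
\end{proof}

\subsection{The Octahedron}

The octahedron $K_{2,2,2}$ has vertices $v_r,v_r'$ for $r=1,2,3$, and all edges except the three pairs $v_rv_r'$.

\begin{theorem}\label{thm:oct}
We have $\red(K_{2,2,2})=\emb(K_{2,2,2})=9/4$.
\end{theorem}

\begin{proof}
Two copies of each $\{v_r\}$, together with the three edges among the primed vertices, form an embedding of nine sets with weak edge depth $4$.

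For the upper bound, take a profile of value $K>2$, and fix $r$. Consider the layout that separates the edges at $v_r$ from all other edges. Its boundary $B$ is the common neighborhood of $v_r$ and $v_r'$. Two edges cover $B$, so $h(B)\le2$, and some $i\in Z$ is outside $\cl(B)$. Then $J_i$ lies on one side and contains no edge inside $B$. So all its edges contain $v_r$, or all contain $v_r'$. After exchanging the two names if necessary, we conclude that every element of $Z$ lies in the closure of an edge at $v_r$. We do this for $r=1,2,3$.

Let $Y=\{v_1,v_2,v_3\}$ and $i\in Z$. For each $r$, there is an $r'\ne r$ with $i\in\cl(Yv'_{r'})$. Hence $i$ lies in at least two of the three sets $\cl(Yv_1')$, $\cl(Yv_2')$, $\cl(Yv_3')$. Shearer's inequality for the polymatroid $h(\cdot\mid Y)$ gives
\[
2h(Z\mid Y)\le h(v_1'\mid v_2)+h(v_2'\mid v_3)+h(v_3'\mid v_1)\le3-\sum_rh(v_r)\le3-h(Y).
\]
Since $Y$ is a triangle, $h(Y)\le3/2$. Therefore $2K\le2h(Y)+2h(Z\mid Y)\le3+h(Y)\le9/2$.
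\end{proof}

\subsection{Queries of Bounded Degree}

We use the following theorem of R\"acke~\cite{Racke02}. For every connected graph $F$ on $m\ge2$ nodes, there is a tree whose leaves are the nodes of $F$ and that has the following property. Consider demands between pairs of nodes. Suppose that, for each tree edge, the total demand across the induced bipartition is at most the number of edges of $F$ across it. Then the demands can be routed fractionally in $F$ with flow at most $\rho=O(\log^3m)$ on every edge.

\begin{theorem}\label{thm:degree}
Let $\mH$ be a connected hypergraph with $m\ge2$ hyperedges, each of which intersects at most $\Delta$ others. Then $\red(\mH)\le O(\Delta^2\log^3m)\cdot\emb(\mH)$.
\end{theorem}

\begin{proof}
Let $F$ be the graph on $E$ that joins intersecting hyperedges, and use R\"acke's tree for $F$ as a layout. Take a profile, its sets $J_i$ for this layout, and the weights $w_i$ of~\eqref{eq:weights}. List each $J_i$ in depth-first order of the tree, and place demand $w_i$ between consecutive members.

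Consider a tree edge with boundary $B$. It separates at most two consecutive pairs of $J_i$, and none unless $i\in\cl(B)$. So the demand across it is at most $2h(B)$. Also, $B$ is covered by the hyperedges on one side that have a neighbor on the other, so $h(B)$ is at most the number of edges of $F$ across the bipartition. Hence all demands can be routed with flow at most $2\rho$ per edge.

For each $i$ with $w_i>0$, sample one path for each consecutive pair according to its flow. Let $\psi_i\subseteq V$ be the union of the hyperedges that lie in $J_i$ or on these paths. Give each possible value of $\psi_i$ the weight $w_i$ times its probability. All these sets are connected, any two contain a common hyperedge, and their total weight is $h(Z)$.

The sets whose construction uses a given hyperedge have total weight at most $1+2\rho\Delta$, where the $1$ accounts for membership in the $J_i$, by~\eqref{eq:weights}. A set meets $e$ only if it uses $e$ or a neighbor of $e$. So the weight meeting $e$ is at most $(\Delta+1)(1+2\rho\Delta)$. Scaling the weights by a large number and rounding them down gives clique embeddings, and in the limit $\emb(\mH)\ge h(Z)/\big((\Delta+1)(1+2\rho\Delta)\big)$. We conclude by Lemma~\ref{lem:profile}.
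\end{proof}

\section{Reductions with Negation}\label{sec:negation}

In this section, we show that the square-root barrier survives negation, up to a constant factor, when the depth is bounded. A circuit now consists of inputs, constants, negations, and query gates for arbitrary hypergraphs. A query gate $g$ has $m_g$ hyperedges and size $N_g\ge1$. An unbounded $\vee$ is a query gate with $m_g=1$, so all $\mathsf{AC}^0$ reductions are included.

\begin{theorem}\label{thm:ac0}
Fix $k\ge10$, a depth $d$, and an upper bound on the numbers $m_g$. For all large $n$, every circuit of depth $d$ that computes $\Clique_{k,n}$ satisfies
\[
\sum_gN_g^{\lceil\sqrt{m_g}\rceil}\ \ge\ n^{k/8}.
\]
\end{theorem}

\subsection{Sensitive Subgraphs}

We use the sensitivity method of Rossman~\cite{Rossman08} (see also~\cite{LRR17}). Let $\ell=\lceil\frac{2}{k-1}\log_2n\rceil+1$ and $\pi=2^{-\ell}$. In this section, $G$ contains each edge of the complete $k$-partite graph independently with probability $\pi$, and $\alpha\in[n]^k$ is uniform and independent of $G$. For a set $Q$ of pairs from $[k]$, let $Q_\alpha$ be the corresponding edges of $K_\alpha$. Let $V(Q)$ be the set of indices that occur in $Q$, let $v(Q)=|V(Q)|$, and put
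\[
\Phi(Q)=v(Q)-\frac{2|Q|}{k-1}=\sum_{i\in V(Q)}\Big(1-\frac{\deg_Q(i)}{k-1}\Big)\ \ge\ \frac{v(Q)\,(k-v(Q))}{k}.
\]
For a function $f$ of graphs, write $f[Q]=f(G\cup Q_\alpha)$. Let $\sens(f,Q)$ be the set of pairs $e\in Q$ such that $f[P]\ne f[P\cup\{e\}]$ for some $P\subseteq Q$. Call $Q$ \emph{full} for $f$ if $\sens(f,Q)=Q$. We write $\sens(f)$ when $Q$ contains all pairs.

For $P\subseteq Q$ we have $f[P]=f[P\cap\sens(f,Q)]$. It follows that $\sens(f,Q)$ is full. Unions of full sets are full. If $f$ is a list of functions, then $\sens(f)$ is the union of the corresponding sets of its members.

We also use a standard consequence of the switching lemma~\cite{Hastad86}. Fix a depth and constants $C,\eta>0$, and consider an $\mathsf{AC}^0$ circuit of that depth and of size at most $n^C$. Leave each input free with probability $n^{-\eta}$, and set the others uniformly. Then, except with probability $O(n^{-C})$, the restricted function depends on $O(1)$ inputs.

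The next lemma is a version of Rossman's. We include its short proof.

\begin{lemma}\label{lem:sens}
Let $f$ be a list of $O(\log n)$ Boolean functions, each with an $\mathsf{AC}^0$ circuit of fixed depth and fixed polynomial size. For every $Q$, the probability that $Q$ is full for $f$ is at most $n^{-\Phi(Q)+o(1)}$.
\end{lemma}

\begin{proof}
Generate each edge of $G$ as the conjunction of $\ell$ uniform bits, and independently mark each bit with probability $n^{-\eta}$. Call the copy $Q_\alpha$ \emph{exposed} if $Q$ is full for $f$ at $(G,\alpha)$, and each edge of the copy has the bits $(0,1,\dots,1)$ with the first bit marked. Fullness forces all edges of $Q_\alpha$ to be absent from $G$. So, given $(G,\alpha)$ at which $Q$ is full, the copy is exposed with probability at least $(\pi n^{-\eta})^{|Q|}$.

Fix the unmarked bits. The restricted list depends on the first bit of every edge of every exposed copy. Except with probability $o(n^{-k})$, it depends on only $O(\log n)$ bits. Hence the expected number of exposed copies, out of $n^{v(Q)}$, is $(\log n)^{O(1)}$. This gives
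\[
n^{v(Q)}\cdot\Pr[Q\text{ is full}]\cdot(\pi n^{-\eta})^{|Q|}\le(\log n)^{O(1)}.
\]
As $\pi=\Theta(n^{-2/(k-1)})$ and $\eta>0$ is arbitrary, the lemma follows.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:ac0}]
Suppose that the sum is less than $n^{k/8}$. A query gate is a disjunction of polynomially many conjunctions, so every wire has an $\mathsf{AC}^0$ circuit of fixed depth and polynomial size. Order the solutions of each query gate $g$. Let $\hat g$ be the first solution whose wires are all $1$, or $\bot$ if there is none. We regard $\bot$ as last in the order. The $O(\log n)$ bits of $\hat g$ are also computed in $\mathsf{AC}^0$.

Consider the functions $\hat g$, and all lists of at most $\lceil\sqrt{m_g}\rceil$ wires that enter one gate $g$. There are $O(n^{k/8})$ of them. By Lemma~\ref{lem:sens}, with probability $1-o(1)$,
\begin{itemize}
\item[(i)] every set $Q$ that is full for one of them has $\Phi(Q)<k/7$.
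\end{itemize}
Call $Q$ \emph{small} if $v(Q)\le k/5$. If $k/5\le v(Q)\le4k/5$, then $\Phi(Q)\ge4k/25>k/7$. So every set in (i) is small or has $v(Q)>4k/5$. Next, with probability at least $1/2-o(1)$,
\begin{itemize}
\item[(ii)] the graph $G\cup Q_\alpha$ has no $k$-clique for any small $Q$.
\end{itemize}
Indeed, the expected number of cliques in $G$ is $n^k\pi^{\binom k2}\le1/2$. The expected number of cliques whose edges from $Q_\alpha$ span $j$ vertices, where $2\le j\le k/5$, is $O(n^{k-j}\pi^{\binom k2-\binom j2})=o(1)$.

Fix $(G,\alpha)$ satisfying (i) and (ii). We show by induction that $\sens(g)$ is small for every gate $g$. This suffices. At the output gate $g$, the value $g[\sens(g)]$ equals $g(G\cup K_\alpha)=1$, contradicting (ii).

The claim is clear for inputs, constants and negations. Let $g$ be a query gate with $m=m_g$, and suppose that $\sens(g)$ is not small. Then neither is $\sens(\hat g)$. Let $Q$ be an inclusion-minimal set that is full for $\hat g$ and not small. By (i), $v(Q)>4k/5$. The union of two small full sets is full and has at most $2k/5$ vertices, so it is small. Hence the union $Q_0$ of all small full subsets of $Q$ is small.

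For $P\subsetneq Q$, minimality gives $\sens(\hat g,P)\subseteq Q_0$, and so $\hat g[P]=\hat g[P\cap Q_0]$. Since $Q$ is full, it follows that $\hat g[Q]\ne\hat g[Q_0]$. At the same time, $\hat g[Q\setminus\{e\}]=\hat g[Q_0]$ for every $e\in Q\setminus Q_0$.

Let $x$ be the earlier of $\hat g[Q]$ and $\hat g[Q_0]$. It is a solution; let $f_1,\dots,f_m$ be its wires. For each $e\in Q\setminus Q_0$, the conjunction of these wires is $1$ at exactly one of $Q$ and $Q\setminus\{e\}$. So $e\in\sens(f_j)$ for some $j$. Thus the sets $U_j=V(\sens(f_j))$ cover all pairs in $Q\setminus Q_0$. By induction, each has at most $k/5$ elements.

We claim that some $\lceil\sqrt m\rceil$ or fewer of the $U_j$ have a union of size greater than $k/5$. A vertex of $Q$ of degree at most $k/5$ contributes at least $3/4$ to $\Phi(Q)<k/7$, so there are fewer than $k/5$ such vertices. Hence the set $Y$ of vertices in $V(Q)\setminus V(Q_0)$ of degree greater than $k/5$ has $|Y|>2k/5$. If some $i\in Y$ lies in at most $\sqrt m$ of the sets $U_j$, then these sets cover its neighbors in $Q$, and the claim holds. Otherwise, $\lceil\sqrt m\rceil$ independent uniform choices of $j$ miss any given $i\in Y$ with probability at most $(1-1/\sqrt m)^{\sqrt m}<1/2$. Some choice then covers more than $|Y|/2>k/5$ vertices, and the claim holds again.

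A minimal subfamily with a union of size greater than $k/5$ has a union of size at most $2k/5$. For the corresponding list $f$ of wires, $\sens(f)$ is a full set with $k/5<v(\sens(f))\le2k/5$. This contradicts (i).
\end{proof}

\section{Related Work}

\paragraph*{Clique Embeddings}
Marx~\cite{Marx10,Marx13} introduced embeddings as a tool for proving hardness, and Fan, Koutris and Zhao~\cite{FKZ23} defined the clique embedding power. Bringmann and Gorbachev determined the subquadratic graphs~\cite{BG25}, and later compared $\emb$ with $\subw$ on small graphs and on graphs of large treewidth~\cite{BG26}. Their bound $\emb=O(\sqrt{\mathsf{tw}})$ for certain graphs is the closest predecessor of Theorem~\ref{thm:sqrt}; it concerns embeddings only. Lanzinger~\cite{Lanzinger26} showed that $\emb$ and $\subw$ are bounded on the same classes, and derived $\mathsf{W}[1]$-hardness for unbounded submodular width. The known quadratic lower bounds for listing boats~\cite{JR18,BG25} start from 3XOR and 3SUM rather than from cliques. These hypotheses, as well as the Min-Weight $k$-Clique conjecture, have since been refuted~\cite{AV26}.

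\paragraph*{Circuit Lower Bounds}
Without query gates, an $n^k/(\log n)^{O(1)}$ monotone bound for $k$-clique is due to Alon and Boppana~\cite{AB87}, and an $n^{\Omega(k)}$ bounded-depth bound is due to Rossman~\cite{Rossman08}. Theorems~\ref{thm:circuit} and~\ref{thm:ac0} extend these to circuits with query gates. Expanding the gates into ordinary circuits would not suffice, because we charge them less than the expansion costs. Kraj\'i\v{c}ek and Oliveira~\cite{KO18} study monotone circuits for clique with a different kind of oracle. Fan, Koutris and Zhao~\cite{FKZ24} use entropy to bound the size of semiring circuits for the query itself. The resampling in Lemma~\ref{lem:profile} is in the spirit of the copy construction of Zhang and Yeung~\cite{ZY98}.

\paragraph*{Barriers to Reductions}
Carmosino et al.~\cite{CGIMPS16} obtained conditional non-reducibility results from a nondeterministic hypothesis. Sheffield, Vassilevska Williams and Xi~\cite{SVX26} prove limits on black-box reductions for all-pairs triangle problems. To our knowledge, no earlier barrier for reductions from $k$-clique to a fixed query applies beyond embeddings.

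\section{Conclusion}

We characterized the exponent that monotone reductions from $k$-clique can establish for a Boolean Conjunctive Query. For the boat, the hyper-boat and the octahedron, it equals the clique embedding power. For a query with $m$ atoms it is at most $\sqrt m$, and this bound persists up to a constant factor for bounded-depth reductions with negation.

The combinatorial complexity of the three queries remains open. A matching lower bound will need a different starting problem or a non-monotone reduction. It would be interesting to know whether $\red(\mH)$ is computable, and whether the square-root barrier extends to reductions that use cancellation over a field.

\end{document}
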